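\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Sparse Principal Component of a Numerically Rank-deficient Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact computation of the sparse principal component of an $N\times N$ symmetric matrix whose eigenvalues, apart from the $D$ largest, lie in an interval of length $\eta$. The known fixed-rank algorithms require $\eta=0$. We prove that an arbitrary $\eta$ costs a factor $2^{O(m)}$, where $m$ is the largest number of variables that the $D$ leading components cannot tell apart at resolution $\sqrt\eta$. For fixed $D\ge3$ and any sparsity, we obtain an exact algorithm with expected complexity $2^{O(m)}N^{D+\varepsilon}$. It is polynomial on all matrices with $m=O(\log N)$, whatever their rank. The exponential dependence on $m$ is necessary under the Exponential Time Hypothesis.
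\end{abstract}

\section{Introduction}
Principal component analysis (PCA) summarizes data on $N$ variables by a few directions of large variance. These directions are eigenvectors of the covariance matrix $C$ and are easy to compute, but they usually involve every variable.

Sparse PCA asks for the direction of largest variance that uses at most $K$ variables. The problem is NP-hard \cite{mi}. Asteris, Papailiopoulos, and Karystinos \cite{apk11,apk14} showed that it can be solved in time $O(N^{D+1})$, for every $K$, if $C=\sigma I+A$ and $A$ is positive semidefinite of fixed rank $D$. Their condition says that the $N-D$ smallest eigenvalues of $C$ are exactly equal. Sampling noise, or even rounding of the entries, destroys it.

Later exact algorithms of this type keep the rank condition. Del Pia \cite{dp} treated several components of a fixed-rank matrix; see \cite{dpz} for overlapping supports. Progress on $k$-sets reduces the $O(N^D)$ candidate supports of \cite{apk11}. The sharp second selection lemma \cite{ssl}, with the argument of \cite{bfl}, gives $O(N^{D-1/D})$, and better bounds hold for $D\le3$ (see \cite{cqw} and its references). For full-rank matrices, the closest work is \cite{pdk}, which applies \cite{apk11} to a low-rank truncation and obtains an approximation guarantee. The block-diagonalization method of \cite{dpzz} is also approximate. Semidefinite relaxations certify optimality in special cases \cite{dbe,cl}, and integer programming methods \cite{lx} are exact but have no polynomial time bound.

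{\bf Our Contribution:}
We remove the rank condition and keep exactness. For any symmetric $C$, let $\eta$ be the spread of its $N-D$ smallest eigenvalues. Let $m$ be the largest number of variables whose loadings on the $D$ leading components are within $\sqrt\eta$ of those of one variable, up to sign. We compute the sparse principal component in expected time $2^{O(m)}N^{\max(D,3)+\varepsilon}$. The condition of \cite{apk11} is the case $\eta=0$, $m=0$. For $D\ge3$ and bounded $m$, our complexity is below $N^{D+1}$ although $C$ may have $N$ distinct eigenvalues. We assume no noise model and no gap between the best and second-best supports. We also show that the factor $2^{O(m)}$ cannot be avoided.

The proof shows that at an optimal solution all but $O(m)$ variables are well separated from the selection threshold. This margin lets us recover the effect of the whole remaining spectrum by a contraction, so only $D$ dimensions need to be searched. The exchange argument behind the margin is a quantitative form of the coordinate-wise optimality of Beck and Vaisbourd \cite{bv}. We also use the auxiliary vector of \cite{apk11} and ideas from thresholded power iterations \cite{yz}, color-coding \cite{ayz}, hierarchical cuttings \cite{chaz}, and randomized maximum finding \cite{chan}.

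\section{Problem Statement}
Let $C$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $u_1,\dots,u_N$. We seek
\begin{equation}
x_{\rm opt}\in\arg\max_{x\in\mathbb S_K^N}x^TCx,\label{prob}
\end{equation}
where $\mathbb S_K^N$ is the set of unit vectors with at most $K$ nonzero entries. The case $K=N$ is ordinary PCA, so we assume $K<N$. As in \cite{apk11,dp}, we count operations on real numbers, and an $n\times n$ eigendecomposition costs $O(n^3)$.

Fix $1\le D<N$, and let $V$ have columns $\sqrt{\lambda_i-\lambda_N}\,u_i$, $i\le D$. With $\eta\triangleq\lambda_{D+1}-\lambda_N$, we have
\begin{equation}
C=\lambda_NI+VV^T+E,\quad 0\preceq E\preceq\eta I,\quad EV=0.
\end{equation}
For an index-set $\I$, let $\ell(\I)$ be the largest eigenvalue of the corresponding principal submatrix of $VV^T+E$. Solving \eqref{prob} amounts to finding an index-set that attains $\ell^*\triangleq\max_{|\I|\le K}\ell(\I)$.

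Let $v_1,\dots,v_N\in\R^D$ be the rows of $V$. The quantity $d(i,j)\triangleq\min_\pm\|v_i\pm v_j\|$ satisfies the triangle inequality. We define the \emph{cluster sizes}
\begin{equation}
m(R)\triangleq\max_i|\{j:d(i,j)^2<R\eta\}|,\qquad m\triangleq m(1).\label{mdef}
\end{equation}
Splitting a ball into pieces of diameter less than $\sqrt\eta$ gives
\begin{equation}
m(R)=O(R^{D/2}m)\quad\text{for fixed $D$ and }R\ge1.\label{pack}
\end{equation}

Any low-rank approximation can be used to bound $m$. Suppose $C=\sigma I+BB^T+F$, where $B$ has rows $b_i\in\R^D$ and $\|F\|\le\varphi$ in operator norm. Weyl's inequalities give $|\lambda_N-\sigma|\le\varphi$ and $\eta\le2\varphi$. Hence $\|VV^T-BB^T\|\le4\varphi$, squared distances between rows differ by at most $8\varphi$, and
\begin{equation}
m\le\max_i\big|\{j:\min_\pm\|b_i\pm b_j\|^2<10\varphi\}\big|.\label{other}
\end{equation}

\section{Margins and a First Optimal Solution}
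This section first explains why the cluster size must enter the complexity. It then develops the structure of optimal solutions and a simple exact algorithm.

\subsection{Rank-$1$: Why clusters matter}
We adapt the reduction from Clique in \cite{mi}. Let $\Gamma$ be the adjacency matrix of a graph on $n<N$ vertices, padded with zeros to order $N$, and let $2\le K\le n$. Put $b_i=1$ for $i\le n$ and $b_i=(i-n)/N$ for $i>n$. Consider
\[
C=bb^T+\tau\Gamma,\qquad 0<\tau\le1/(10N^3).
\]
For $x\in\mathbb S_K^N$ we have $(b^Tx)^2\le\|x\|_1^2\le K$ and $x^T\Gamma x\le\|x\|_1^2-1$. The optimum therefore equals $K+\tau(K-1)$ if and only if the graph has a $K$-clique. By \eqref{other} with $\varphi=\tau N$, we have $m\le n$ for every $D$.

Thus matrices arbitrarily close to rank one can be hard. Under the Exponential Time Hypothesis, Clique has no $2^{o(n)}$-time algorithm \cite{ipz}. Taking $N=n+1$ and $\tau=1/(10N^3)$, we see that \eqref{prob} then has no $2^{o(m)}N^{O(1)}$-time algorithm, for any fixed $D$, even for rational entries of $O(\log N)$ bits.

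\subsection{Introducing thresholds and margins}
When $\eta=0$, an optimal index-set consists of the $K$ absolutely largest entries of $Vc$ for some $c$, with zero entries omitted and ties broken by index \cite{apk11}. It is therefore the set $\{j:|v_j^Ty|>1+j\epsilon\}$ of a cell in the arrangement of the hyperplanes $v_j^Ty=\pm(1+j\epsilon)$, where $\epsilon$ is infinitesimal. We can build this arrangement \cite{eos} and walk through it, updating $\sum_{j\in\I}v_jv_j^T$ at each step. This takes time $O(N^D+N\log N)$ for fixed $D$, and $N^{O(D)}$ in general. It is a routine variant of \cite{apk11}.

From now on $\eta>0$. Fix $0<\kappa\le1/4$ and set $R=200/\kappa$. If $m(R)=N$, we try all index-sets in time $O(2^{m(R)}N^3)$. So assume $m(R)<N$.

Suppose that we know $\Lambda$ with $\Lambda\le\ell^*\le2\Lambda$. Every pair has $d(i,j)^2\le\|v_i\|^2+\|v_j\|^2\le4\Lambda$, and some pair has $d(i,j)^2\ge R\eta$. Hence
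\begin{equation}
\Lambda\ge50\eta/\kappa\ge200\eta,\qquad \mu\triangleq\frac{2\eta}{\kappa\Lambda}\le\frac1{25}.\label{lam}
\end{equation}
For $\ell\ge\Lambda$, put $G_\ell\triangleq(\ell I-E)^{-1}E$. Since $\|(\ell I-E)^{-1}\|\le2/\Lambda$ and $G_\ell-G_{\ell'}=(\ell'-\ell)(\ell'I-E)^{-1}G_\ell$,
\begin{equation}
0\preceq G_\ell\preceq\kappa\mu I,\quad
\|G_\ell-G_{\ell'}\|\le2\kappa\mu|\ell-\ell'|/\Lambda.\label{G}
\end{equation}

Join $i\ne j$ when $d(i,j)^2<R\eta$. All degrees are less than $m(R)$, so we can color this graph greedily with $m(R)$ colors. Let $\Theta$ be the set of \emph{threshold vectors} $\theta\in\{1-2\mu,1+\mu\}^N$ that are constant on each color class. Then $|\Theta|\le2^{m(R)}$.

Given $\theta$, let $\psi_j$ be the odd continuous function that equals $u$ on $[0,\theta_j]$, vanishes on $[\theta_j+\mu,\infty)$, and is linear in between. It is bounded by $2$ and is $(2/\mu)$-Lipschitz. We write $\psi$ for the map that applies $\psi_j$ to coordinate $j$. Put
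\[
\dist(u)\triangleq\big||u|-1\big|.
\]
The \emph{ramps} $\pm[\theta_j,\theta_j+\mu]$ lie in the two \emph{bands} $\{\dist\le2\mu\}$.

We call $\I$ \emph{stable} for $(\hat\ell,\theta)$ if there are $y\in\R^D$ and $z\in\R^N$ such that
\begin{gather}
z=Vy-G_{\hat\ell}\,\psi(z),\label{s1}\\
|z_j|\ge\theta_j+\mu\ \ (j\in\I),\qquad |z_j|\le\theta_j\ \ (j\notin\I),\label{s2}\\
|\{j:\dist(z_j)\le M\mu\}|\le m(MR)\quad\text{for all }M\ge1.\label{s3}
\end{gather}
Optimal supports are stable. To be able to search for $\ell^*$, we prove this for all the matrices $C_t\triangleq tVV^T+E$. Let $f(t)$ be the maximum of $x^TC_tx$ over $\mathbb S_K^N$, so that $f(1)=\ell^*$.

\begin{lemma}\label{L1}
Let $0<t\le1$ and $\ell=f(t)\ge\Lambda$. Let $\I$ be the support of a vector $x$ that attains $f(t)$. If $\hat\ell\ge\Lambda$ and $|\hat\ell-\ell|\le\Lambda/N$, then $\I$ is stable for $(\hat\ell,\theta)$ for some $\theta\in\Theta$.
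\end{lemma}
\begin{IEEEproof}
Put $p=C_tx/\ell$. The restriction of $x$ to $\I$ is a leading eigenvector of its principal submatrix, so $p=x$ on $\I$.

Take $i\in\I$ and $j\notin\I$, and let $a=\sgn(p_j)e_j-\sgn(p_i)e_i$, with $\sgn0=1$. The vector $x+|x_i|a$ lies in $\mathbb S_K^N$. By optimality,
\[
2\ell|p_i|\,(|p_j|-|p_i|)+p_i^2\,a^TC_ta\le0.
\]
Since $a^TC_ta\ge t\,d(i,j)^2$, we obtain
\begin{equation}
d(i,j)^2\le\frac{2\ell}{t}\cdot\frac{|p_i|-|p_j|}{|p_i|}.\label{exch}
\end{equation}
In particular $|p_i|\ge|p_j|$. Rescale $x$ and $p$ so that $\min_{i\in\I}|p_i|$ and $\max_{j\notin\I}|p_j|$ have average $1$. Then $|p_i|\ge1$ on $\I$ and $|p_j|\le1$ outside $\I$.

Call $j$ \emph{$M$-critical} if $\dist(p_j)<3M\mu$. We have $\ell\le t\ell^*+\eta\le2t\Lambda+\ell/200$, so $\ell/t\le400\Lambda/199$. If $i\in\I$ and $j\notin\I$ are $M$-critical, \eqref{exch} gives
\[
d(i,j)^2<12M\mu\ell/t<MR\eta/4.
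\]
By the scaling, the minimum of $\dist(p_j)$ is attained both inside and outside $\I$. So if there is an $M$-critical index, there is one on each side. The triangle inequality now gives
\begin{equation}
d(i,j)^2<MR\eta\quad\text{for any two $M$-critical indices}.\label{clique}
\end{equation}

Let $P$ be the projection onto the coordinates outside $\I$. Then $x=p-Pp$, and so $(\ell I-E)p=tVV^Tx-EPp$. Since $EV=0$, this reads
\[
p=Vy-G_\ell Pp,\qquad y\triangleq tV^Tx/\ell.
\]
Define $z=(I+G_{\hat\ell}P)^{-1}Vy$. By \eqref{G}, the inverse exists and has norm at most $2$. Also $(I+G_{\hat\ell}P)(z-p)=(G_\ell-G_{\hat\ell})Pp$ and $\|Pp\|\le\sqrt N$. Therefore
\[
\|z-p\|\le4\kappa\mu/\sqrt N\le\mu.
\]

By \eqref{clique}, the $1$-critical indices have distinct colors. Choose $\theta\in\Theta$ equal to $1-2\mu$ on those inside $\I$ and to $1+\mu$ on those outside. Then \eqref{s2} holds for these indices. For the other indices, $\dist(p_j)\ge3\mu$, so \eqref{s2} holds with either threshold. Thus $\psi(z)=Pz$, which gives \eqref{s1}. Finally, $\dist(z_j)\le M\mu$ with $M\ge1$ implies that $j$ is $M$-critical, and \eqref{s3} follows from \eqref{clique}.
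\end{IEEEproof}

\subsection{A first algorithm and its complexity}\label{first}
A \emph{list for $\hat\ell$} is a family of nonempty index-sets of size at most $K$ that includes every such set that is stable for $(\hat\ell,\theta)$ for some $\theta\in\Theta$. We reduce \eqref{prob} to building and evaluating $O(\log^2N)$ lists.

{\it Search for the Optimal Value:}
Let $\hat\ell\in[\Lambda,2\Lambda]$. Suppose $\hat\ell\le\ell^*$. As $f$ is continuous and $f(0)\le\eta<\hat\ell$, we have $f(t)=\hat\ell$ for some $t\in(0,1]$. By Lemma~\ref{L1} and $C_1\succeq C_t$, a list for $\hat\ell$ contains a set with $\ell(\I)\ge\hat\ell$. If $\hat\ell>\ell^*$, it contains no such set. Hence $\lceil\log_2N\rceil$ bisection steps find $\hat\ell\ge\Lambda$ within $\Lambda/N$ of $\ell^*$. By Lemma~\ref{L1} with $t=1$, a list for this $\hat\ell$ contains an exactly optimal index-set.

If $\Lambda_0$ is the largest diagonal entry of $C_1$, then $\Lambda_0\le\ell^*\le N\Lambda_0$. We run the search for each $\Lambda=2^k\Lambda_0$, $0\le k\le\log_2N$, that satisfies \eqref{lam}. One of these values is correct, and we return the best set found.

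{\it Building a List:}
Take $\kappa=1/4$ and $Q=20N$. For each $v_j\ne0$, consider the hyperplanes
\[
v_j^Ty=k/Q,\qquad v_j^Ty=\pm1+k\mu/Q,
\]
for all integers $|k|\le Q(N+2)$. For each $\theta\in\Theta$ and each vertex $y'$ of their arrangement, start from $s=0$ and repeat
\begin{equation}
s\leftarrow-G_{\hat\ell}\,\psi(Vy'+s)\label{iter}
\end{equation}
$\lceil\log_2N\rceil+2$ times. Then record the set $\{j:|v_j^Ty'+s_j|>\theta_j+\mu/2\}$ if its size is between $1$ and $K$.

To see that this gives a list, let $\I,y,z$ satisfy \eqref{s1} and \eqref{s2}. Put $s^*=z-Vy$, so that $\|s^*\|\le\mu\sqrt N/2$. Since $\eta>0$, the matrix $V$ has rank $D$. A closed cell containing $y$ therefore has a vertex $y'$.

Put $z'=Vy'+s^*$. No hyperplane strictly separates $y$ from $y'$, and $|s_j^*|\le\mu N$. So the segment from $z_j$ to $z'_j$ meets $[-1,1]$ in length at most $1/Q$, and each band in length at most $\mu/Q$. Thus $|\psi_j(z'_j)-\psi_j(z_j)|\le5/Q$ and $\|\psi(z')-\psi(z)\|\le1/4$. One step of \eqref{iter} replaces the error $\|s-s^*\|$ by at most
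\[
\frac\mu4\Big(\frac2\mu\|s-s^*\|+\frac14\Big)=\frac12\|s-s^*\|+\frac\mu{16}.
\]
The final error is below $\mu/4$. Moreover, $z'_j$ violates the inequality in \eqref{s2} by at most $\mu/Q<\mu/4$. Hence the recorded set is $\I$.

{\it Computational Complexity:}
There are $O(N^3)$ hyperplanes, and their vertices are found by solving all $D\times D$ subsystems. The total cost is $2^{m(800)}N^{O(D)}$.

\section{The Optimal Solution for Numerical Rank $D$}
We now state the main result. Part (b) and the case $\eta=0$ were proved above. A constructive proof of part (a) occupies this section.

\begin{proposition}\label{main}
Let $C$ be any symmetric $N\times N$ matrix, let $1\le D<N$, and define $m$ and $m(R)$ by \eqref{mdef}. For every $K=1,\dots,N$, an exact $K$-sparse principal component of $C$ can be computed as follows.

(a) For fixed $D$ and $\varepsilon>0$, it can be computed with expected complexity
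\[
O\big(2^{cm}N^{\max(D,3)+\varepsilon}\big),\qquad c=c(D,\varepsilon),
\]
by examining $O(2^{cm}N^{D+\varepsilon})$ candidate index-sets. The output is always optimal. A deterministic version has complexity $O(2^{cm}N^{D+3+\varepsilon})$.

(b) For arbitrary $D$, it can be computed deterministically with complexity $2^{m(800)}N^{O(D)}$, where the implied constant is absolute.
\hfill$\Box$
\end{proposition}

We keep the search of Section~\ref{first} and build the lists faster. We refine the region containing $y$ and the estimate of $\psi(z)$ at the same rate. Indices whose status is known are eliminated, which makes small regions cheap to process.

We use the cutting theorem \cite{chaz}, in its weighted form \cite{mat}. For each $D$ there is $c_D\ge1$ with the following property. Given $n$ hyperplanes in $\R^D$ with nonnegative weights and a fixed $r\ge1$, one can cover $\R^D$, in time $O(n)$, by at most $c_Dr^D$ closed, possibly unbounded simplices. The hyperplanes that meet the interior of any one simplex carry at most $1/r$ of the total weight.

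Choose an integer $q\ge6$ so large that
\begin{equation}
c_Dq^{2D}\le(q/3)^{2D+\varepsilon},\label{q}
\end{equation}
and set $\kappa=1/(20q(D+1))$. Then $R$ is a constant, and $m(R)=O(m)$ by \eqref{pack}. Fix $\hat\ell$ and $\theta\in\Theta$.

{\it The Width of a Region:}
Let $k_0=\lceil\log_2N\rceil+10$. Let $\rho$ be the measure on $\R$ with density
\[
\mathbf 1\{|u|\le1\}+\sum_{k=0}^{k_0}\frac{2}{2^k\mu}\,\mathbf 1\{\dist(u)\le2^{k+1}\mu\}.
\]
The density is at most $5/\mu$, and it is at least $2/\mu$ on the bands. The total mass is at most $16k_0+18$. The density dominates $|\psi_j'|$, so
\begin{equation}
|\psi_j(u)-\psi_j(u')|\le\rho([u,u'])\qquad(u\le u').\label{var}
\end{equation}
For a convex set $\Delta\subseteq\R^D$ and an affine map $a:\R^D\to\R^U$, define the \emph{width}
\[
W(\Delta,a)\triangleq\Big(\sum_{j\in U}\rho\big(a_j(\Delta)\big)^2\Big)^{1/2}.
\]

{\it The Search Tree:}
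A node has a \emph{level} $\nu>0$ and the following data:
\begin{itemize}
\item a closed, full-dimensional polyhedron $\Delta\subseteq\R^D$;
\item a set $U$ of undecided indices, all other indices being marked as accepted or rejected;
\item an affine map $a:\R^D\to\R^U$ and a vector $w\in\R^U$;
\item a matrix $G$ indexed by $U$, with $0\preceq G\preceq\kappa\mu I$.
\end{itemize}
The root has $\Delta=\R^D$, $U=\{1,\dots,N\}$, $a(y)=Vy$, $w=0$, and $G=G_{\hat\ell}$. Its level is $\nu_0=(16k_0+18)\sqrt N$. Note that $2+\nu_0\le2^{k_0}$.

A node with $\nu<1/3$ is a leaf. It picks any $y'\in\Delta$, accepts those $j\in U$ with $|a_j(y')|>\theta_j+\mu/2$, and rejects the rest of $U$. Its candidate is the set of all accepted indices. Any other node creates children of level $3\nu/q$ in three steps.

\emph{1) Cut.} Let $r=q^2$ and $\rho_j=\rho(a_j(\Delta))$. If $\rho_j>0$, split the interval $a_j(\Delta)$ into $r$ pieces of equal mass. For each of the $r-1$ cut points $\tau$, give the hyperplane $a_j=\tau$ weight $\rho_j^2$. Apply the cutting theorem with parameter $r$. Each full-dimensional intersection $\Delta'$ of $\Delta$ with a simplex is the region of one child. These regions cover $\Delta$.

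\emph{2) Decide.} Let $U'$ consist of those $j\in U$ for which $a_j(\Delta')$ contains a point with $\dist\le(2+\nu)\mu$. Reject $j\in U\setminus U'$ if $a_j(\Delta')\subset(-1,1)$, and accept it otherwise. Discard the child unless
\begin{equation}
|U'|\le\nu^2+m\big((8+5\nu)R\big).\label{size}
\end{equation}

\emph{3) Eliminate.} Let $\Pi$ be the projection of $\R^U$ onto the coordinates just rejected. Pick $y'\in\Delta'$, and define the affine map $h:\R^D\to\R^U$ by
\[
h_j=\Pi_{jj}\,a_j\ \ (j\notin U'),\qquad h_j\equiv\psi_j(a_j(y'))\ \ (j\in U').
\]
Put $H=(I+G\Pi)^{-1}G$. The child has undecided set $U'$ and
\[
a'=[a-H(h-w)]_{U'},\quad w'=h_{U'},\quad G'=H_{U'U'}.
\]
The inverse exists because $G\Pi$ has nonnegative eigenvalues. Moreover $H=G^{1/2}(I+G^{1/2}\Pi G^{1/2})^{-1}G^{1/2}$, so $0\preceq H\preceq G$.

\begin{lemma}\label{L2}
Every index-set $\I$ that is stable for $(\hat\ell,\theta)$ is the candidate of some leaf.
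\end{lemma}
\begin{IEEEproof}
Let $y,z$ satisfy \eqref{s1}--\eqref{s3}. Call a node \emph{correct} if its marks agree with $\I$, if $y\in\Delta$, and if
\begin{gather}
z_U=a(y)-G\big(\psi(z_U)-w\big),\label{i1}\\
\|\psi(z_U)-w\|\le\nu,\qquad W(\Delta,a)\le\nu.\label{i2}
\end{gather}
The root is correct. At a correct node, $g\triangleq z_U-a(y)$ satisfies
\begin{equation}
\|g\|\le\kappa\mu\nu.\label{g}
\end{equation}
We show that a correct internal node has a correct child. Choose a region $\Delta'$ that contains $y$.

\emph{The cut reduces the width.} Let $n_j$ be the number of cut points of index $j$ in the interior of $a_j(\Delta')$. The total weight is at most $r\nu^2$, so $\sum_jn_j\rho_j^2\le\nu^2$. The mass of $a_j(\Delta')$ is at most $\rho_j$, and also at most $(n_j+1)\rho_j/r$. Multiplying these bounds and summing gives $W(\Delta',a)^2\le2\nu^2/r$. Hence
\begin{equation}
W(\Delta',a)\le2\nu/q.\label{w}
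\end{equation}

\emph{The decisions are right.} Let $j\in U\setminus U'$. By \eqref{g}, the point $z_j$ and the interval $a_j(\Delta')$ lie in the same component of the complement of the bands. So the mark of $j$ agrees with \eqref{s2}, and $\psi_j(u)=\Pi_{jj}u$ on that component.

\emph{The child is kept.} Choose $k$ with $2^{k-1}<2+\nu\le2^k$. Then $k\le k_0$. Let $j\in U'$. If $a_j(\Delta')$ contains a point with $\dist>2^{k+1}\mu$, then the $k$th term of the density gives it mass at least $2$. By \eqref{w}, this happens for at most $\nu^2$ indices. For the other indices, \eqref{g} gives
\[
\dist(z_j)\le2^{k+1}\mu+\nu\mu\le(8+5\nu)\mu.
\]
Now \eqref{size} follows from \eqref{s3}.

\emph{The child satisfies \eqref{i1}.} Let $\xi\in\R^U$ equal $\psi(z_{U'})-w'$ on $U'$ and zero elsewhere. Since the decisions are right, $\psi(z_U)-h(y)=\Pi g+\xi$. Substituting in \eqref{i1} gives
\[
(I+G\Pi)g=-G\big(h(y)-w+\xi\big).
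\]
Thus $z_U=a(y)-H(h(y)-w)-H\xi$. Restricted to $U'$, this is \eqref{i1} for the child.

\emph{The child satisfies \eqref{i2}.} For $\tilde y\in\Delta'$, each $h_j(\tilde y)$ is a value of $\psi_j$ on $a_j(\Delta')$. By \eqref{var}, \eqref{g}, and \eqref{w},
\begin{align*}
\|h(\tilde y)-\psi(z_U)\|&\le W(\Delta',a)+\|\psi(a(y))-\psi(z_U)\|\\
&\le2\nu/q+2\kappa\nu\le3\nu/q.
\end{align*}
This proves the first inequality for the child. It also gives $\|h(\tilde y)-w\|\le2\nu$, so the correction $H(h-w)$ has norm at most $2\kappa\mu\nu$ throughout $\Delta'$.

The correction is affine, so its values lie in a linear subspace of dimension at most $D+1$. Let $S$ be the orthogonal projection onto that subspace. On $\Delta'$, coordinate $j$ of the correction is at most $\delta_j=2\kappa\mu\nu\|Se_j\|$ in absolute value, and $\sum_j\|Se_j\|^2\le D+1$. Extending an interval by $\delta_j$ at both ends adds mass at most $10\delta_j/\mu$. Therefore
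\[
W(\Delta',a')\le2\nu/q+20\kappa\nu\sqrt{D+1}\le3\nu/q,
\]
and the child is correct.

By induction, some leaf is correct. At this leaf, for $j\in U$, the segment between $a_j(y')$ and $z_j$ has mass at most $\nu+5\kappa\nu<1$. If $j$ were decided wrongly, then by \eqref{s2} this segment would contain half of a ramp, which has mass at least $1$. So the candidate is $\I$.
\end{IEEEproof}

By Lemma~\ref{L2}, the candidates of size between $1$ and $K$, over all $\theta\in\Theta$, form a list for $\hat\ell$. We represent each candidate by its path in the tree and keep a count of accepted indices.

{\it Cost of the Tree:}
By \eqref{q}, there are at most $(\nu_0/\nu)^{2D+\varepsilon}$ nodes of level $\nu$. There are $O(\log N)$ levels, and each is at least $1/q$. By \eqref{pack} and \eqref{size}, a node of level $\nu$ has
\[
|U|=O(\nu^2+m\nu^{D/2}).
\]
This also holds at the root, where $N\le\nu_0^2$.

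Each region is defined by $O(\log N)$ inequalities in fixed dimension, and the density of $\rho$ is constant on each of $O(\log N)$ intervals. Writing $\tilde O$ to hide powers of $\log N$, the cost of a node is thus
\[
\tilde O\big((|U|+1)^3\big)=\tilde O(m^3\nu^{2D'}),\qquad D'\triangleq\max(D,3).
\]
Since $\nu_0^2=\tilde O(N)$, the tree has $\tilde O(N^{D+\varepsilon/2})$ leaves, and its total cost is
\begin{equation}
\tilde O\big(m^3N^{D'+\varepsilon/2}\big).\label{tree}
\end{equation}
We build $O(2^{m(R)}\log^2N)$ trees. Computing $\ell(\I)$ at every leaf in time $O(N^3)$ gives the deterministic bound in (a).

{\it Comparing the Candidates:}
It remains to avoid this factor $N^3$. For a number $\ell>\eta$, consider
\[
Z=\begin{bmatrix}\ell I-E&V\\V^T&I_D\end{bmatrix}.
\]
Its principal submatrix on $\I$ and the last $D$ indices has two positive definite diagonal blocks. The two Schur complements are
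\[
\ell I-(C_1)_{\I\I}\quad\text{and}\quad I_D-V_\I^T(\ell I-E_{\I\I})^{-1}V_\I,
\]
where $V_\I$ consists of the rows in $\I$. They have the same numbers of negative and of zero eigenvalues. So the second one, of order $D$, determines the sign of $\ell-\ell(\I)$.

We pass $Z$ down the tree. Rejected indices are deleted, and accepted indices are eliminated by a Schur complement. All pivots are positive definite because $\ell I-E$ is. A node holds a matrix of order $|U|+D$, and a leaf ends with the $D\times D$ matrix above. One pass therefore compares $\ell$ with the values of all candidates, at the cost \eqref{tree}. This implements each bisection step.

To select the best set of a final list, start with $\ell=\Lambda/2$. Use one pass through the trees to find the candidates with $\ell(\I)>\ell$. Pick one uniformly at random, set $\ell=\ell(\I)$ in time $O(N^3)$, and repeat until none remains. With probability at least $1/2$, a round reduces the number of remaining candidates by half or more. The expected number of rounds is thus $O(m+\log N)$. The total expected complexity is $O(2^{cm}N^{D'+\varepsilon})$, which completes the proof of Proposition~\ref{main}.

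{\it Two Consequences:}
First, fix $D$ and let $C=\sigma I+BB^T+F$, where the rows of $B$ are independent samples from a fixed bounded density on $\R^D$. Let $F$ be any symmetric matrix with
\[
\|F\|\le\varphi\triangleq(\log N/N)^{2/D}.
\]
It may be chosen after seeing $B$. Given $b_i$, the count in \eqref{other} is one plus a binomial variable of mean $O(\log N)$. The Chernoff and union bounds give $m=O(\log N)$ with probability at least $1-1/N$. On this event, \eqref{prob} is solved exactly in polynomial time for all such $F$ and all $K$.

Second, let $C$ be a correlation matrix with $|C_{ij}|\le1-\gamma$ for $i\ne j$, where $\gamma>0$. Let $D$ be the number of eigenvalues above $\gamma/500$. If $D<N$, then $\eta\le\lambda_{D+1}\le\gamma/500$, and for $i\ne j$,
\[
d(i,j)^2\ge2\gamma-2\lambda_{D+1}\ge800\eta.
\]
So $m(800)\le1$, and part (b) solves \eqref{prob} in time $N^{O(D)}$. If $D=N$, exhaustive search meets the same bound. For these matrices, the rank in the exponent is replaced by the number of eigenvalues above a threshold that depends only on $\gamma$.

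\section{Conclusions}
We showed that exact sparse PCA does not need exact rank deficiency. At an optimal solution, the variables close to the selection threshold form one cluster. Once their status is guessed, the effect of the remaining spectrum can be recovered during a $D$-dimensional search. For $D\ge3$ this gives expected complexity $2^{O(m)}N^{D+\varepsilon}$ for every symmetric matrix and every sparsity, and the factor $2^{O(m)}$ is necessary under the Exponential Time Hypothesis. We do not improve the candidate counts that $k$-set bounds give when $\eta=0$. Whether those savings extend to $\eta>0$ is left open.

\end{document}
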